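# A Short Proof of the Proper SQ PTAS for Arbitrarily Biased ReLUs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic ReLU regression asks for one ReLU whose squared loss is nearly optimal, with no model for the labels. For Gaussian inputs and arbitrary bias, a recent theorem gives a deterministic proper statistical query (SQ) learner with loss $(1+\eta)\mathrm{OPT}_W+\varepsilon$ and polynomial cost for each fixed $\eta$. We give a short, self-contained proof. Weighting the inputs by $Y^2$ yields one list of planes that serves every bias and every noise level. Given a good plane, the remaining task is to maximize a polynomial on a sphere. The Hermite degree and search dimension remain $O(\eta^{-2})$, and the exponents of $W$ and $1/\varepsilon$ become absolute constants. The extension to unknown label scale follows by a black-box reduction.

## 1 Introduction

A rectified linear unit (ReLU) outputs the positive part of an affine function. Fitting one such unit to noisy data is the smallest nonlinear case of training a neural network, and it is already a nonconvex problem.

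In the *agnostic* model with Gaussian inputs, the pair $(X,Y)$ has $X\sim\mathcal N(0,I_d)$ and $\mathbb EY^2<\infty$, and is otherwise arbitrary. Put

$$f_{w,b}=(w\cdot X+b)_+,\qquad R(f)=\mathbb E(Y-f)^2,\qquad N=\mathrm{OPT}_W=\inf_{|w|\le W,\ b\in\mathbb R}R(f_{w,b}).$$

A ReLU is *feasible* if $|w|\le W$, and a learner is *proper* if its output $\widehat f$ is feasible. A polynomial-time approximation scheme (PTAS) must achieve

$$R(\widehat f)\le(1+\eta)N+\varepsilon \tag{1}$$

at polynomial cost for each fixed $\eta$.

The hard case is a very negative bias. The unit is then rarely active, and noise elsewhere can dominate the low-degree correlations with the label. Guo & Vijayaraghavan (2025) showed that general statistical queries achieve a constant factor at polynomial cost, while correlational queries cannot. Anonymous (2026) lowered the factor to $1+\eta$. That proof separates several regimes of bias and signal strength and then builds a histogram–Hermite approximation. We prove the same theorem without the regimes or the histogram.

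### 1.1 Our Results

**Theorem 1.1 (Proper SQ PTAS).** *Let $W>0$, $0<\eta,\varepsilon\le1$ and $\mathbb EY^2\le1$. A deterministic algorithm with bounded STAT access returns a feasible ReLU satisfying (1), whatever valid answers the oracle gives. Its query count, inverse tolerance and arithmetic cost are at most*

$$(2d/\eta)^{O(\eta^{-2})}\,\big((2+W)/\varepsilon\big)^{O(1)}, \tag{2}$$

*with absolute implied constants. It uses transverse Hermite degree $k$ and searches subspaces of dimension at most $m+2$, where $k=m=O(\eta^{-2})$. Under a supplied bound $\mathbb EY^2\le B$ with $B\ge1$, the costs grow by a factor $B^{O(1)}$.*

This is Theorem 1.1 of Anonymous (2026) with a sharper cost bound: in the original algorithm, the exponents of $W$ and $1/\varepsilon$ grow as $\eta^{-2}$. The moment bound can also be removed, as in that paper's second theorem.

**Theorem 1.2 (Unknown label scale).** *If only $\mathbb EY^2<\infty$ is assumed, a deterministic proper learner achieves (1) with inverse tolerance $\mathrm{poly}_\eta(d,W,1/\varepsilon)$. Its query count and arithmetic cost are*

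$$\mathrm{poly}_\eta(d,W,1/\varepsilon)+O\big(\log(2+|\mathbb EY|+\sqrt{\operatorname{Var}Y})\big).$$

We do not revisit that paper's lower bounds, or its smaller degrees under additional promises (its Corollary 4.2).

### 1.2 Main Ideas

Fix a comparator $f=f_{w,b}$. When the inputs are weighted by $f^2$, their mean $z$ is parallel to $w$ and their covariance is at most the identity, for every bias. The learner can instead weight by $Y^2$. Cauchy–Schwarz bounds the difference of the two weighted means in terms of the angle between $Y$ and $f$. Rounding this difference in an eigenbasis gives a short list of planes, one of which passes close to $z$.

Given that plane, we guess the component of $w$ inside it, the length of the remaining component, and $b$. Only a unit vector $v$ is left. The correlation with $Y$ is a power series in $v$, and a weighted sum of its coefficient norms is $O(R(f)+\varepsilon)$. This single bound permits both truncation to degree $O(\eta^{-2})$ and restriction to $O(\eta^{-2})$ dimensions.

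### 1.3 Related Work

Table 1 compares our argument with the two closest ones. Liu et al. (2027) obtain a proper PTAS for ReLU networks of fixed architecture, a broader setting that we do not treat.

*Table 1: Three routes to a proper $(1+\eta)$ guarantee with arbitrary bias.*

| Step | Anonymous (2026) | Liu et al. (2027), networks | This paper |
|---|---|---|---|
| Weights | Labels above each of several thresholds | Squared residuals, grouped by cell and size | $Y^2$ |
| Directions | Ellipsoid grids, cases on bias and signal, a correlation step | Search tree of logarithmic depth, two extraction passes | One list of planes |
| Factor $1+\eta$ | Histogram–Hermite projection, rank-one bound, reflection | Refitting at every node | Maximizing a polynomial |

**Sources of the ingredients.** From Anonymous (2026) we keep the two-stage plan, the transverse energy $J_L$, the Jensen bound on weighted second moments, and the device of moving discarded norm onto the last retained eigenvector. Weighting by squared error is central to Liu et al. (2027). Lemma 3.2 rests on a classical moment inequality for increasing hazard rates (Barlow et al., 1963). Lemma 3.3 is an instance of Fleming's (2001) inequality; see Nishiyama (2020) for a probabilistic form. The rounding in Section 3.3 is a standard way to cover an $\ell_1$ ball (cf. Schütt, 1984).

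Lemma 4.2 is a tensor form of the influence-matrix reduction of Diakonikolas et al. (2021), with degree weights adapted from Anonymous (2026). Fernandez de la Vega et al. (2005) maximized tensors up to an error proportional to the Frobenius norm. All of these ingredients are proved below in the form we need.

**Algorithms and barriers.** For zero bias, Diakonikolas et al. (2020a) gave an improper PTAS. The SQ lower bound of Diakonikolas et al. (2020b) shows that the exponent of $d$ must grow as $\eta\to0$.

## 2 Preliminaries

**Notation.** For vectors and tensors, a dot denotes the entrywise inner product and $|\cdot|$ its norm. For random variables, $\langle f,g\rangle=\mathbb E[fg]$, and $\|\cdot\|$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms. We write $P_L$ for orthogonal projection onto $L$, and $\mathrm{clip}_t$ for truncation to $[-t,t]$. The positive part is convex and 1-Lipschitz, so feasible ReLUs satisfy

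$$\|f_{w,b}-f_{w',b'}\|^2\le|w-w'|^2+(b-b')^2,\qquad b_+\le\|f_{w,b}\|,\qquad\|f_{w,b}\|_4\le b_++2W. \tag{3}$$

**Statistical queries.** Given $q(X,Y)\in[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns a number within $\tau$ of $\mathbb Eq$ (Kearns, 1998). If $\mathbb E\psi^2\le V$, clipping $\psi$ at $t=2V/\gamma$ moves its mean by at most $V/t=\gamma/2$. Hence one query to $\mathrm{clip}_t(\psi)/t$, at tolerance $\gamma^2/(4V)$, estimates $\mathbb E\psi$ within $\gamma$. Vectors and tensors are estimated entry by entry. Arithmetic cost counts real operations, comparisons and square roots.

**Hermite tensors.** We use standard facts about the orthonormal Hermite polynomials $h_j$ (O'Donnell, 2014, Chapter 11). A Lipschitz function $\varphi=\sum_jc_jh_j$ of a standard normal variable has $\sum_jjc_j^2=\mathbb E(\varphi')^2$.

For a standard Gaussian vector $G$, let $H_j(G)$ be the symmetric tensor of order $j$ whose entry at an index with multiplicities $\alpha$ is $\sqrt{\alpha!/j!}\prod_ih_{\alpha_i}(G_i)$. Entries of different orders are orthogonal in $L^2$. For unit $v$ and symmetric $S$,

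$$H_j(G)\cdot v^{\otimes j}=h_j(v\cdot G),\qquad\|H_j(G)\cdot S\|=|S|. \tag{4}$$

**Bounded labels and useful comparators.** We assume $|Y|\le1$ until the proof of Theorem 1.1, where clipping removes the assumption. Fix $0<\delta<1$. Call a feasible $f=f_{w,b}$ *useful* if $R(f)<R(0)-\delta$. For such an $f$, the angle $\theta$ between $Y$ and $f$ in $L^2$ is less than $\pi/2$, and

$$\|Y\|^2>\delta,\qquad\|f\|\le2,\qquad\|f\|\tan\theta\le2\sqrt{R(f)},\qquad-W^2/\delta\le b\le2. \tag{5}$$

Indeed, $\|Y\|^2=R(0)>\delta$, and usefulness says that $2\langle Y,f\rangle>\|f\|^2+\delta$. Thus $0<\|f\|\le2\|Y\|\cos\theta$, while $\sqrt{R(f)}\ge\|Y\|\sin\theta$. This gives the two middle bounds, and (3) gives $b\le2$. If $b<0$, then $f\le(w\cdot X)^2/(4|b|)$, so $\delta<2\mathbb Ef\le W^2/(2|b|)$.

## 3 Finding a Plane from Squared Labels

The *transverse energy* of $f=f_{w,b}$ relative to a subspace $L$ is

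$$J_L(f)=\mathbb P(f>0)\,|P_{L^\perp}w|^2.$$

We look for a subspace of dimension at most two that makes it $O(R(f)+\delta)$.

Estimate $\mathbb E[Y^2X]$ by a vector $a$, and $\mathbb E[Y^2XX^T]$ by a symmetric matrix $A$, each within $\delta^2/2$. Let $q_1,\dots,q_d$ be an orthonormal eigenbasis of $A$, ordered by decreasing eigenvalue. Put $\ell=\lceil2\log_2(1/\delta)\rceil$ and $n=\min\{\ell,d\}$. List the subspaces

$$L_\kappa=\operatorname{span}\Big(a,\ \sum_{i\le n}\kappa_iq_i\Big),\qquad\kappa\in\mathbb Z^n,\quad\sum_i|\kappa_i|\le\ell. \tag{6}$$

**Lemma 3.1 (A list of planes).** *The list has at most $6\delta^{-6}$ members. For every useful $f$, some member $L$ satisfies $J_L(f)\le72R(f)+\delta$.*

For the proof, fix a useful $f$ and define

$$z=\frac{\mathbb E[f^2X]}{\|f\|^2},\qquad\mu=\frac{\mathbb E[Y^2X]}{\|Y\|^2},\qquad M=\frac{\mathbb E[Y^2XX^T]}{\|Y\|^2}.$$

### 3.1 The Mean Weighted by a Squared ReLU

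**Lemma 3.2.** *For every vector $y$ and subspace $L$,*

$$\|f\,y\cdot(X-z)\|\le\|f\|\,|y|,\qquad J_L(f)\le\tfrac12\|f\|^2\,|P_{L^\perp}z|^2.$$

*Proof.* The Gaussian tail $p(x)=\mathbb P(w\cdot X+b>x)$ is log-concave, so $p(0)p(x+x')\le p(x)p(x')$ for $x,x'\ge0$. Integrating over both variables gives $p(0)\|f\|^2/2\le(\mathbb Ef)^2$. Gaussian integration by parts gives

$$\|f\|^2z=2(\mathbb Ef)\,w,\qquad\mathbb E[f^2XX^T]=\|f\|^2I+2p(0)ww^T.$$

The inequality and the first identity imply $2p(0)ww^T\preceq\|f\|^2zz^T$. Taking the trace on $L^\perp$ proves the bound on $J_L$. The second identity now gives

$$\mathbb E[f^2(X-z)(X-z)^T]=\|f\|^2I+2p(0)ww^T-\|f\|^2zz^T\preceq\|f\|^2I.\qquad\square$$

### 3.2 Comparing the Two Weighted Means

**Lemma 3.3.** *For every vector $y$,*

$$|y\cdot(z-\mu)|\le\big(\sqrt{y^TMy}+|y|\big)\tan\theta.$$

*Proof.* Let $Y_1=Y\,y\cdot(X-\mu)$ and $f_1=f\,y\cdot(X-z)$. Then

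$$\langle Y,f\rangle\,y\cdot(z-\mu)=\langle Y_1,f\rangle-\langle Y,f_1\rangle.$$

By the definitions of $\mu$ and $z$, we have $Y_1\perp Y$ and $f_1\perp f$. The right side is therefore at most $(\|Y_1\|\|f\|+\|Y\|\|f_1\|)\sin\theta$ in absolute value. A variance is at most the second moment, so $\|Y_1\|\le\|Y\|\sqrt{y^TMy}$. Lemma 3.2 gives $\|f_1\|\le\|f\||y|$. Divide by $\langle Y,f\rangle=\|Y\|\|f\|\cos\theta$. $\square$

### 3.3 Rounding in the Eigenbasis

*Proof of Lemma 3.1.* The number of indices in (6) is at most

$$2^\ell\sum_{\kappa\in\mathbb Z^n}2^{-\sum_i|\kappa_i|}=2^\ell3^n\le6\delta^{-6}.$$

Let $\Pi$ project onto $\operatorname{span}(q_1,\dots,q_n)$. Jensen's inequality under the weight $Y^2/\|Y\|^2\le1/\delta$ gives

$$\exp\big(\tfrac14\operatorname{tr}(\Pi M)\big)\le\delta^{-1}\,\mathbb E\exp\big(\tfrac14|\Pi X|^2\big)=\delta^{-1}2^{n/2}\le2^\ell.$$

Hence $\operatorname{tr}(\Pi M)\le3\ell$. The matrix $A/\|Y\|^2$ is within $1/2$ of $M$ in operator norm. Its first $n$ eigenvalues thus sum to at most $3.5\ell$, and any later eigenvalue is at most $3.5$. It follows that $y^TMy\le4\ell$ for every $y=\sum_{i\le n}\pm q_i$, and $y^TMy\le4$ for every unit $y$ with $\Pi y=0$.

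Write $z-\mu=\sum_ix_iq_i$ and $t=3\tan\theta$. Applying Lemma 3.3 to these two kinds of vectors gives

$$\sum_{i\le n}|x_i|\le t\sqrt\ell,\qquad\sum_{i>n}x_i^2\le t^2.$$

For $i\le n$, round $x_i$ toward zero to a multiple $h\kappa_i$ of $h=t/\sqrt\ell$, taking $\kappa=0$ if $t=0$. Then $\sum_i|\kappa_i|\le\ell$, and the squared rounding errors sum to at most $\sum_{i\le n}h|x_i|\le t^2$.

So $z-\mu$ is within $\sqrt2\,t$ of $L=L_\kappa$. Also $\mu$ is within $\delta/2$ of $a/\|Y\|^2\in L$. Therefore $|P_{L^\perp}z|^2\le4t^2+\delta^2/2$. By Lemma 3.2 and (5),

$$J_L(f)\le18\|f\|^2\tan^2\theta+\delta^2\le72R(f)+\delta.\qquad\square$$

## 4 Proper Dimension Reduction on a Sphere

Fix $L\ne\mathbb R^d$. The components $Z=P_LX$ and $G=P_{L^\perp}X$ are independent, and we use orthonormal coordinates on $L^\perp$. A *profile* is a triple $(u,s,b)$ with $u\in L$, $s\ge0$ and $|u|^2+s^2\le W^2$. It determines the feasible ReLUs

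$$f_v=f_{u+sv,\,b},\qquad v\in L^\perp,\quad|v|=1.$$

Every feasible ReLU has this form. Within a profile, all $f_v$ have the same distribution, and hence the same norm and the same transverse energy $J$.

For fixed $Z$, expand $x\mapsto(u\cdot Z+sx+b)_+$ in Hermite polynomials. This gives

$$f_v=\sum_{j\ge0}c_j(Z)\,h_j(v\cdot G),\qquad\sum_{j\ge1}j\|c_j\|^2=J,$$

where the functions $c_j$ depend only on the profile. By (4),

$$\langle Y,f_v\rangle=\langle Y,c_0\rangle+\sum_{j\ge1}T_j\cdot v^{\otimes j},\qquad T_j=\mathbb E[Y\,c_j(Z)\,H_j(G)]. \tag{7}$$

**Lemma 4.1 (Coefficient bound).** *For every ReLU $f$ with this profile,*

$$\sum_{j\ge1}\sqrt j\,|T_j|\le\big(\sqrt{R(f)}+\sqrt J\big)\sqrt J.$$

*Proof.* Choose symmetric unit tensors $S_j$ with $T_j\cdot S_j=|T_j|$. For any $k$, put

$$Q=\sum_{j=1}^k\sqrt j\,c_j(Z)\,H_j(G)\cdot S_j.$$

The summands are orthogonal to each other and to $c_0(Z)$, so $\|Q\|^2\le J$ and

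$$\sum_{j=1}^k\sqrt j\,|T_j|=\langle Y,Q\rangle=\langle Y-c_0,Q\rangle\le\big(\|Y-f\|+\|f-c_0\|\big)\sqrt J.$$

Finally, $\|f-c_0\|^2=\sum_{j\ge1}\|c_j\|^2\le J$. $\square$

The next lemma holds for arbitrary symmetric tensors, so it applies directly to estimates of the $T_j$.

**Lemma 4.2 (Maximizing on a sphere).** *Let $T_j$ be a symmetric tensor of order $j$ on $L^\perp$, for $1\le j\le k$. Put*

$$F(v)=\sum_{j=1}^kT_j\cdot v^{\otimes j},\qquad\Lambda=\sum_{j=1}^k\sqrt j\,|T_j|.$$

*For any integer $m\ge1$, one eigendecomposition and at most $(2m+1)^m$ evaluations of $F$, all in a subspace $U$ of dimension at most $m$, give a unit vector $\widehat v$ with*

$$F(\widehat v)\ge\max_{|v|=1}F(v)-4\Lambda/\sqrt m.$$

*Proof.* If $\dim L^\perp\le m$, take $U=L^\perp$ and go to the last paragraph. Otherwise write $T_j[r]$ for the contraction of one index with $r$. Define a positive semidefinite matrix $\Gamma$ by

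$$r^T\Gamma r=\sum_{j:\,T_j\ne0}\sqrt j\,\frac{|T_j[r]|^2}{|T_j|}.$$

Its trace is $\Lambda$. Let $U$ be spanned by its leading orthonormal eigenvectors $e_1,\dots,e_m$, and let $P$ project onto the first $m-1$ of them. Every unit $r$ with $Pr=0$ has $r^T\Gamma r\le2\Lambda/m$, where the factor two leaves room for numerical error. By Cauchy–Schwarz,

$$\sum_j\sqrt j\,|T_j[r]|\le\sqrt{\Lambda\,r^T\Gamma r}\le\Lambda\sqrt{2/m}.$$

Write a unit vector as $v=x+cr$, with $x=Pv$, $c=\sqrt{1-|x|^2}$ and $r$ as above. Replacing the factors of $v^{\otimes j}$ by $x$ one at a time gives

$$|T_j\cdot(v^{\otimes j}-x^{\otimes j})|\le|T_j[r]|\sum_{i=0}^{j-1}c|x|^i\le\sqrt j\,|T_j[r]|,$$

because $\sum_{i<j}c^2|x|^{2i}\le1$. Thus $|F(v)-F(Pv)|\le\Lambda\sqrt{2/m}$ for every unit $v$. The unit vector $x+ce_m\in U$ has the same projection as $v$. Restricting to $U$ therefore lowers the maximum by at most $2\Lambda\sqrt{2/m}\le3\Lambda/\sqrt m$.

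For unit vectors, $|v^{\otimes j}-v'^{\otimes j}|^2=2-2(v\cdot v')^j\le j|v-v'|^2$. Hence $F$ is $\Lambda$-Lipschitz on the sphere. In orthonormal coordinates on $U$, normalize the nonzero integer vectors with entries in $[-m,m]$. They form a $1/\sqrt m$-net of the unit sphere of $U$. Take $\widehat v$ to maximize $F$ on this net. $\square$

## 5 The Bounded-STAT Learner

### 5.1 Known Label Scale

The learner combines the two constructions in three rounds of queries.

---

**Algorithm 1** Proper SQ learner for $|Y|\le1$

**Require:** bounded STAT access; $d,W,\eta,\varepsilon$.

1. Set $\delta=\varepsilon/10$, $k=m=\lceil10^6/\eta^2\rceil$ and $\gamma=\delta/k^2$. Make the zero function a candidate.
2. Estimate $\mathbb E[Y^2X]$ and $\mathbb E[Y^2XX^T]$, and form the list (6).
3. For each listed $L$, and each $(u,s,b)$ in a $\gamma$-net of the profiles with $-W^2/\delta\le b\le2$:
   - estimate $T_1,\dots,T_k$ in (7) by symmetric tensors $\widehat T_j$, each within $\gamma$;
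   - apply Lemma 4.2 to the estimates to get $\widehat v$ (if $L=\mathbb R^d$, simply set $\widehat v=0$);
   - add the candidate $f_{u+s\widehat v,\,b}$.
4. Estimate each candidate's risk within $\delta$, and return one with the least estimate.

---

**Proposition 5.1.** *If $|Y|\le1$, Algorithm 1 returns a feasible ReLU satisfying (1), within the cost (2).*

*Proof.* All candidates are feasible, and step 4 loses at most $2\delta$. It suffices to find, for each feasible $f$, a candidate of risk at most $(1+\eta)R(f)+8\delta$. Zero serves unless $f$ is useful.

For useful $f$, take $L$ from Lemma 3.1. By (5), the net contains a profile within $\gamma$ of the profile of $f$. If $L=\mathbb R^d$, its candidate is within $\gamma$ of $f$ in $L^2$ and has risk at most $R(f)+\delta$. Assume then that $L\ne\mathbb R^d$, and let $f_v,c_j,T_j$ refer to the exact profile of $f$. Lemmas 3.1 and 4.1 give

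$$\sum_{j\ge1}\sqrt j\,|T_j|\le\Delta:=81\big(R(f)+\delta\big).$$

Passing to the net profile moves each $f_v$ by at most $\gamma$ in $L^2$, by (3). It therefore moves each $c_j$ by at most $\gamma$, by Parseval, and each $T_j$ by at most $\gamma$, by (4) and Cauchy–Schwarz. The estimates made at the net profile thus satisfy

$$\sum_{j\le k}\sqrt j\,|\widehat T_j-T_j|\le2k^{3/2}\gamma\le\delta.$$

Let $F$ be the polynomial with coefficients $\widehat T_j$. It has $\Lambda\le\Delta+\delta$. Since $\sum_{j>k}|T_j|\le\Delta/\sqrt k$, equation (7) gives

$$|\langle Y,f_v-c_0\rangle-F(v)|\le\Delta/\sqrt k+\delta\qquad\text{for all unit }v.$$

Now $f$ and $f_{\widehat v}$ have equal norms, so Lemma 4.2 yields

$$R(f_{\widehat v})-R(f)=2\langle Y,f-f_{\widehat v}\rangle\le4\Big(\frac{\Delta}{\sqrt k}+\delta\Big)+\frac{8(\Delta+\delta)}{\sqrt m}\le\eta R(f)+7\delta.$$

The actual candidate is within $\gamma$ of $f_{\widehat v}$, and $\|Y-f_{\widehat v}\|\le3$. Its risk is therefore larger by at most $7\gamma\le\delta$, as required. We used only the error bounds on the oracle's answers.

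For the cost, there are $O(\delta^{-6})$ subspaces. Profiles have at most four coordinates, so each net has size $((2+W)k/\delta)^{O(1)}$. Each profile needs at most $kd^k$ tensor entries, to accuracy $\gamma d^{-k/2}$, and at most $(2m+1)^m$ evaluations of $F$. The statistics in steps 2, 3 and 4 have second moments at most $3$, $W^2$ and $(3+2W)^4$, respectively, which fixes the tolerances as in Section 2. Appendix A covers the numerical subroutines. Together these bounds give (2). Each candidate's weight lies in $L\oplus U$, of dimension at most $m+2$. $\square$

*Proof of Theorem 1.1.* Suppose $\mathbb EY^2\le1$. Put $K=(8(3+2W)/\varepsilon)^2$ and $\overline Y=\mathrm{clip}_K(Y)$, and let $\overline R$ denote risk against $\overline Y$. Run Algorithm 1 on $\overline Y/K$ with weight bound $W/K$ and additive error $\varepsilon/(4K^2)$. Multiplying its output by $K$ gives a feasible $\widehat f$ with

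$$\overline R(\widehat f)\le(1+\eta)\overline R(f)+\varepsilon/4\qquad\text{for every feasible }f.$$

Taking $f=0$ shows that $\|\widehat f\|\le3$. For any feasible $g$ with $\|g\|\le3$, Hölder's inequality and (3) give

$$|\langle Y-\overline Y,g\rangle|\le\|Y\|\,\|g\|_4\,\mathbb P(|Y|>K)^{1/4}\le(3+2W)/\sqrt K=\varepsilon/8.$$

So $R(g)$ is within $\varepsilon/4$ of $\overline R(g)+D$, where $D=\|Y\|^2-\|\overline Y\|^2\ge0$. The infimum $N$ may be restricted to $f$ with $R(f)\le1$, and these have $\|f\|\le2$. For each of them,

$$R(\widehat f)\le(1+\eta)\big(\overline R(f)+D\big)+\varepsilon/2\le(1+\eta)R(f)+\varepsilon.$$

The cost retains the form (2). Under a supplied bound $B$, first divide $Y$ and $W$ by $\sqrt B$ and $\varepsilon$ by $B$, and scale the output back. $\square$

Because the labels are clipped, the cost bound and the feasibility of the output hold even if the supplied moment bound is false.

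### 5.2 Unknown Label Scale

Let $\beta^2\ge\operatorname{Var}Y$ be the least risk of a nonnegative constant. By (3), every feasible ReLU is within $W$ of the constant $b_+$, so $\beta-W\le\sqrt N\le\beta$. Put

$$\alpha=\eta/10,\qquad\beta_1=(1+W)/\alpha,\qquad\beta_2=7\beta_1/\alpha.$$

**Lemma 5.2.** *Within the resources of Theorem 1.2, one can deterministically compute:*

*(a) a constant $c\ge0$ with $\|Y-c\|\le(1+\alpha)\beta+1$;*

*(b) a feasible $\widehat f=f_{\widehat w,\widehat b}$ that satisfies (1) whenever $\beta\le\beta_2$.*

Part (a) is mean estimation, and part (b) is Theorem 1.1 applied to shifted labels. Appendix B proves both.

*Proof of Theorem 1.2.* Return $\widehat f$ if $|\widehat b_+-c|\le5\beta_1$, and return $c$ otherwise.

First observe that if $\alpha\beta\ge1+W+\|g-c\|$, then $\sqrt{R(g)}\le(1+2\alpha)\beta$ and $\sqrt N\ge(1-\alpha)\beta$. Any such $g$ has $R(g)\le(1+\eta)N$.

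If the test passes, then $1+W+\|\widehat f-c\|\le7\beta_1=\alpha\beta_2$. The observation covers $\beta>\beta_2$, and Lemma 5.2(b) covers $\beta\le\beta_2$.

If $\beta\le\beta_1$, both $\widehat f$ and $c$ are within $2\beta_1$ of $Y$. Then $|\widehat b_+-c|\le W+4\beta_1$, and the test passes. A failed test therefore implies $\beta>\beta_1$, and the observation applies to $g=c$. $\square$

## 6 Conclusion

The proper PTAS rests on two estimates. The means weighted by $Y^2$ and by $f^2$ are close, which locates a plane. The Hermite tensors transverse to that plane have small total norm, which leaves a search in $O(\eta^{-2})$ dimensions. Neither estimate needs an optimal comparator or tail asymptotics.

The special shape of the ReLU matters mainly in Lemma 3.2, so an analogue of that lemma is the natural first step toward other activations. Our argument does not determine the best exponent of $d$ as a function of $\eta$.

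## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## References

Anonymous. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. Submission to ICLR 2027, 2026.

R. E. Barlow, A. W. Marshall, and F. Proschan. Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, 34:375–389, 1963.

I. Diakonikolas, S. Goel, S. Karmalkar, A. R. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. In *COLT*, 2020a.

I. Diakonikolas, D. M. Kane, and N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. In *NeurIPS*, 2020b.

I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In *COLT*, 2021.

V. Feldman. Dealing with range anxiety in mean estimation via statistical queries. In *ALT*, 2017.

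W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In *STOC*, 2005.

G. N. Fleming. Uses of a quantum master inequality. arXiv:physics/0106077, 2001.

G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, fourth edition, 2013.

A. Guo and A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. In *COLT*, 2025.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Z. Liu, Z. Wang, and Y. Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328, 2027.

T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548, 2020.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

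C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40:121–128, 1984.

## A Numerical Subroutines

**Eigenvectors.** Given a symmetric matrix $S$ and $\nu>0$, Jacobi's method finds an orthonormal basis in which the off-diagonal part of $S$ has norm at most $\nu$. It uses $\mathrm{poly}(d)\log(2+|S|/\nu)$ operations (Golub & Van Loan, 2013, Section 8.5). This basis is an exact eigenbasis of a matrix within $\nu$ of $S$.

In Section 3, split the allowed error $\delta^2/2$ equally between estimation and $\nu$, and call the nearby matrix $A$. In Lemma 4.2, the case $\Lambda=0$ is trivial. Otherwise take $\nu=\Lambda/m$ and order the basis by the diagonal entries of $\Gamma$. These are nonnegative and sum to $\Lambda$, so $r^T\Gamma r\le\Lambda/m+\nu=2\Lambda/m$ for unit $r$ with $Pr=0$.

**Hermite coefficients.** If $s=0$, then $c_j=0$ for $j\ge1$. Otherwise put $t=(u\cdot Z+b)/s$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives

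$$c_1=s\Phi(t),\qquad c_j=\frac{s\,\phi(t)\,h_{j-2}(-t)}{\sqrt{j(j-1)}}\quad(j\ge2).$$

For $j\le k$, these can be evaluated to uniform error $\gamma/2$ at cost polynomial in $k$ and $\log(2+W/\gamma)$. By (4), this moves $T_j$ by at most $\gamma/2$, leaving $\gamma/2$ for estimation.

**Profile nets.** The profiles in step 3 form the product of a half-ball and an interval. Projecting a cubic grid of spacing $\gamma$ onto this convex set gives a $\gamma$-net.

## B Locating and Shifting the Labels

*Proof of Lemma 5.2(a).* We use the median-and-truncation method of Feldman (2017), arranged as in Anonymous (2026, Appendix F). Let $\sigma^2=\operatorname{Var}Y$.

Query $\mathbb P(Y\le y)$ at tolerance $1/8$. Call $y$ *high* if the answer is at least $1/2$, and *low* otherwise. By Chebyshev's inequality, high points are at least $\mathbb EY-2\sigma$ and low points are at most $\mathbb EY+2\sigma$. Double $Q$ from one until $-Q$ is low and $Q$ is high, which must happen once $Q>|\mathbb EY|+2\sigma$. Bisect, keeping a low left endpoint and a high right endpoint, until the length is at most one. The left endpoint $y_0$ has $|y_0-\mathbb EY|\le2\sigma+1$, so $\rho:=\|Y-y_0\|\le3\sigma+1$.

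Put $p=\alpha/12$. Double $t$ from one until a query for $\mathbb P(|Y-y_0|>t)$, at tolerance $p^2$, returns at most $2p^2$. This must happen once $t\ge\rho/p$. At termination, $t\le1+2\rho/p$ and the tail probability is at most $3p^2$.

By Cauchy–Schwarz, clipping $Y-y_0$ at $t$ moves its mean by at most $\sqrt3\,p\rho$. One more query at tolerance $p^2$ estimates the clipped mean within $p^2t$. We obtain $\mathbb EY$ within $4p\rho+p\le\alpha(\sigma+1)$.

Let $c$ be the positive part of this estimate. The best nonnegative constant is $(\mathbb EY)_+$, and $\sigma\le\beta$, so $\|Y-c\|\le(1+\alpha)\beta+1$. The number of queries and operations is $O(\log(2+|\mathbb EY|+\sigma)+\log(1/\alpha))$. $\square$

*Proof of Lemma 5.2(b).* Put $H=30\beta_2(1+W^2)/\varepsilon$ and $t=(c-H)_+$. Apply Theorem 1.1 to the labels $Y-t$, with $B=(2\beta_2+H)^2$ and additive error $\varepsilon/2$. Add $t$ to the bias of the output to obtain $\widehat f$. As noted after the proof of Theorem 1.1, feasibility and the cost bound hold for any labels.

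Suppose $\beta\le\beta_2$. Then $\|Y-c\|\le2\beta_2$, so the bound $B$ is valid. If $t=0$, we are done. Otherwise $c=t+H$. For $|w|\le W$, compare

$$g=f_{w,b+t}\qquad\text{and}\qquad g'=t+f_{w,b}.$$

Note that $R(g')$ is the risk of $f_{w,b}$ against $Y-t$. We claim that if either $g$ or $g'$ has risk at most $4\beta_2^2$, then $|R(g)-R(g')|\le\varepsilon/6$.

The function with small risk is within $4\beta_2$ of $c$ in $L^2$. It is also within $W$ of its value at $X=0$, which is at most $t+b_+$. Hence $b_+\ge H-5\beta_2\ge H/2$. Now

$$0\le g'-g\le(-w\cdot X-b)_+\le(w\cdot X)^2/(4b),$$

so $\|g-g'\|\le W^2/H$. The risks therefore differ by at most $5\beta_2W^2/H\le\varepsilon/6$, proving the claim.

Since $N\le\beta_2^2$, the claim applied to nearly optimal $g$ shows that the optimum for $Y-t$ is at most $N+\varepsilon/6$. The learned $g'$ then has risk at most $(1+\eta)N+5\varepsilon/6\le4\beta_2^2$. A second application of the claim gives (1) for $\widehat f$. $\square$
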